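# Uniqueness Without Labels: Every Non-Polynomial Rational Spectral Distance Determines Almost All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang proved that, for bijective $f$, the matrix of $f$-spectral distances determines a connected graph. Their graph representation, however, keeps only the unordered multiset of its entries. We prove that for every fixed real rational function $f$ that is not a polynomial, this multiset, given exactly, determines all but an $o(1)$ fraction of the simple graphs on $n$ vertices. The result covers the biharmonic distance and all polyharmonic distances of positive integer order, and $f$ need not be injective. If $f$ has rational coefficients, almost every graph can be recovered in polynomial time. For polynomials of degree at most two, almost no graph is determined.

## 1 Introduction

Let $G$ be a connected simple graph on $[n]$ with Laplacian $L$, eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and orthonormal eigenvectors $\phi_j$. The family of graph spectral distances (FGSD) of Verma and Zhang [1] is
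$$S_f(x,y)=\sum_{j\ge1}f(\lambda_j)\,(\phi_j(x)-\phi_j(y))^2 .$$
Their Theorem 1 recovers the graph from the matrix $S_f$ when $f$ is bijective. Their features, computed for the harmonic filter $1/\lambda$ and the biharmonic filter $1/\lambda^2$, come from the multiset
$$\mathcal R_f(G)=\{\!\{S_f(x,y):x<y\}\!\},$$
which forgets the position of every entry. This multiset cannot determine all graphs: connected strongly regular graphs with equal parameters share it for every $f$. We show that for almost all unweighted graphs, neither the positions nor bijectivity are needed.

For rational $f$, we regard $\mathcal R_f(G)$ as defined when $G$ is connected and no positive eigenvalue is a pole. A *random graph* is uniform among the simple graphs on $[n]$.

**Theorem 1 (Uniqueness of the FGSD Multiset)** *Fix a real rational function $f$ that is not a polynomial. For a random graph $G$, with probability $1-o(1)$, the multiset $\mathcal R_f(G)$ is defined and every simple graph with the same multiset is isomorphic to $G$. If $f$ has rational coefficients, a polynomial-time algorithm recovers $G$ up to isomorphism from the exact multiset, with probability $1-o(1)$.*

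The proof recognizes, from denominators alone, when three entries belong to a *triangle* of pairs $xy,yw,wx$. Fix a number field $K$ and put $Y=\exp(\log^6n)$. A prime ideal $\mathfrak p$ of $K$ is *large* if it lies over a rational prime greater than $Y$. Define
$$\operatorname{den}(\xi)=\sum_{\mathfrak p\text{ large}}\max(0,-v_{\mathfrak p}(\xi))\frac{\log \mathrm N\mathfrak p}{[K:\mathbb Q]},\qquad 
\mu(\xi,\xi')=\sum_{\mathfrak p\text{ large}}\min(v_{\mathfrak p}(\xi),v_{\mathfrak p}(\xi'))\frac{\log \mathrm N\mathfrak p}{[K:\mathbb Q]},$$
and $\mu(\xi)=\mu(\xi,\xi)$. These measure the denominator and the greatest common divisor at large primes. Let $H(a,b,c)=a^2+b^2+c^2-2(ab+bc+ca)$ be Heron's form.

**Theorem 2 (Triangle Test)** *Fix $\varepsilon>0$ and $f\in K(t)$ whose poles lie in $K$ and whose reduced denominator has degree $k\ge1$. Let $S_1,S_2,S_3$ be the values of $S_f$ on three distinct pairs.*

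*(i) In every graph for which $\mathcal R_f$ is defined, each triangle satisfies $\operatorname{den}H(S_1,S_2,S_3)\le kn\log n+O(n)$.*

*(ii) In a random graph, with probability $1-o(1)$, all other triples satisfy $\operatorname{den}H(S_1,S_2,S_3)\ge(2-\varepsilon)kn\log n$.*

When $f$ has a multiple pole or several poles, common factors among values of the characteristic polynomial and its derivative could cancel these denominators. The next theorem limits that cancellation. Put $V=\mathbf 1^\perp$ and $\Lambda=V\cap\mathbb Z^n$, and let
$$\chi(t)=\det(t-L|_V),\qquad R(t)=(t-L|_V)^{-1},\qquad B(t)=\chi(t)R(t).$$
An event has *overwhelming probability* if it fails with probability $O(n^{-C})$ for every fixed $C$.

**Theorem 3 (Near-Coprimality)** *Fix distinct $\alpha,\beta\in K$ and $\varepsilon>0$, and let $G$ be random.*

*(i) With probability $1-o(1)$, $\chi(\alpha)\neq0$ and $\mu(\chi(\alpha))\ge n\log n-O(n)$.*

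*(ii) With overwhelming probability, $\chi(\alpha)\ne0$ and $\mu(\chi(\alpha),\xi)\le\varepsilon n\log n$ for $\xi=\chi(\beta)$, for $\xi=\chi'(\alpha)$, and for all $\xi=z^TB(\alpha)z$ with $0\ne z\in\Lambda$ and $\|z\|_1\le6$.*

Theorem 1 needs some condition on $f$, and bijectivity is not enough.

**Theorem 4 (Failure for Low-Degree Polynomials)** *If $f$ is a polynomial of degree at most two, then $\mathcal R_f$ determines only an $o(1)$ fraction of the graphs on $[n]$.*

**Related Work:** For $f=1/\lambda$, the multiset is called the resistance spectrum. There are constructions of graphs sharing it [2], and it determines complete bipartite graphs [3, 4]. Boutin and Kemper [5] recover generic point configurations from unlabeled distances using determinantal relations. Our test uses such a relation modulo large primes, and was suggested by the link between resistances and the pairing on the Jacobian of a graph [6]. Xiang [7] proved that almost all graphs are determined by a different invariant, the generalized adjacency spectrum.

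Several tools come from earlier work. Counting quotients by Fourier analysis follows Wood [8], with level sets in the spirit of Halász [9]. Switching neighbors, confining large primes to a short list, and lifting structured vectors to characteristic zero follow Nguyen and Wood [10]; see also [7]. We use dissociated sets as in [11] and decoupling as in [12]. Lemma 5 adapts the coordinate-deletion argument of [13, 7]. Theorem 3(ii) is an analogue of Ekedahl's sieve [14] for variables that take only two values.

## 2 Proof of Theorem 1

**Notations:** Functions of $L$ are taken on $V$. In a basis of $\Lambda$, $L$ is an integer matrix, and $S_f(x,y)=z^Tf(L)z$ for $z=e_x-e_y$.

Call $G$ *well connected* if its eigenvalues on $V$ lie in $[n/20,n]$. This holds with probability $1-o(1)$. Indeed, the upper bound always holds, and with that probability any two vertices have at least $n/5$ common neighbors. Summing $(v_x-v_y)^2\le2(v_x-v_i)^2+2(v_i-v_y)^2$ over pairs and their common neighbors then gives $\frac{n^2}5\|v\|^2\le4n\,v^TLv$ for $v\in V$.

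**Proof:** We assume Theorem 2. Write $f=g/h$ with $g,h$ coprime and $h$ monic of degree $k\ge1$. The coefficients of $g$, $h$ and of a Bézout identity between them generate a $\overline{\mathbb Q}$-algebra. By the Nullstellensatz, this algebra has a $\overline{\mathbb Q}$-homomorphism to $\overline{\mathbb Q}$. Applying it gives $f^*=g^*/h^*$ with algebraic coefficients and reduced denominator of degree $k$.

For large $n$, neither $f$ nor $f^*$ has a pole in $[n/20,n]$. Consider an equality between values of $S_f$ in two well connected graphs. After clearing the denominators $\det h(L)$, it is an integer polynomial equation in the coefficients of $g$ and $h$. It therefore implies the corresponding equality for $S_{f^*}$.

Let $\mathcal T$ be the set of well connected graphs that satisfy Theorem 2(ii) for $f^*$ with $\varepsilon=1/2$. Suppose $G,G'\in\mathcal T$ have the same multiset $\mathcal R_f$. Choose a bijection $\sigma$ from the pairs of $G'$ to the pairs of $G$ that preserves $S_f$, and hence $S_{f^*}$. By Theorem 2, $\sigma$ maps triangles to triangles. By counting, every triangle is such an image.

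Two pairs meet exactly when they lie in a common triangle, so $\sigma$ is an automorphism of the line graph of $K_n$. For $n\ge5$, every such automorphism is induced by a vertex permutation [15]. After relabeling, $G$ and $G'$ have the same matrix $S_f$. As in [1], double centering gives $f(L)=f(L')$. A nonconstant real rational function is strictly monotone on $[n/20,n]$ for large $n$, so $L=L'$.

It remains to handle competitors outside $\mathcal T$. Put $U_n=2^{\binom n2}/n!$. There are $(1+o(1))U_n$ isomorphism classes of graphs on $n$ vertices [16], and $\mathcal T$ contains at least $(1-o(1))U_n$ of them. Each of the remaining $o(U_n)$ classes shares its multiset with at most one class in $\mathcal T$. These coincidences affect at most $n!\cdot o(U_n)=o(2^{\binom n2})$ labeled graphs. Since the size of the multiset determines $n$, uniqueness follows.

**Reconstruction:** Let $g,h\in\mathbb Z[t]$ and take $f^*=f$. For a triangle, the proof of Theorem 2(i) shows that $\det h(L)\cdot H(S_1,S_2,S_3)$ is an integer. Thus, for $G\in\mathcal T$ and large $n$, three entries form a triangle exactly when the ordinary denominator of $H$ is at most $n^{3kn/2}$.

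Test all triples. Two meeting pairs, together with all pairs meeting both except the third side of their triangle, form the set of pairs at one vertex. This recovers $S_f$ up to permutation, and hence $f(L)$. The inverse of $f|_{[n/20,n]}$ extends to an $n^{O(1)}$-Lipschitz function on $\mathbb R$, and it has the same Lipschitz constant on symmetric matrices in the Frobenius norm. Diagonalizing to inverse-polynomial accuracy, applying this function and rounding gives $L$. ∎

## 3 Proof of Theorem 2

**Notations:** For large $n$, the number $2n$ and any fixed nonzero element of $K$ are units at all large primes. Integrality and congruences in this section refer to those primes.

Fix a positive integer $c_0$ clearing the denominators of the fixed numbers under consideration. Say that $\xi$ has *size* at most $T$ if some $c_0^j\xi$, $j\ge0$, is an algebraic integer whose conjugates have modulus at most $T$. If also $\xi\neq0$, then $\mu(\xi)\le\log T$. In particular, $O(\log T)$ large primes divide $\xi$, and none does if $\log T=o(\log Y)$.

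**Proof of (i):** Write $f=g/h$ with $h=\prod_i(t-\alpha_i)^{k_i}$ and $g(\alpha_i)\ne0$. Put
$$\Delta=\prod_i\chi(\alpha_i)^{k_i}=\pm\det h(L).$$
The eigenvalues lie in $[0,n]$, so $\mu(\Delta)\le kn\log n+O(n)$.

Let $z_1,z_2,z_3$ be the vectors of the three pairs. For a triangle,
$$H(S_1,S_2,S_3)=-4\det\big(z_i^Tg(L)h(L)^{-1}z_j\big)_{i,j\le2}.$$
By Jacobi's identity, any minor of $M^{-1}$ multiplied by $\det M$ is a signed minor of $M$. With the Cauchy–Binet formula, this shows that $\Delta H(S_1,S_2,S_3)$ is integral, which proves (i). The same argument gives, for $\chi(\alpha)\ne0$,
$$\det\big(z_i^TB(\alpha)z_j'\big)_{i,j\le2}\equiv0\pmod{\chi(\alpha)}\qquad\text{for all }z_i,z_j'\in\Lambda.\tag{1}$$

**Proof of (ii):** Assume the conclusions of Theorem 3 at all poles, with a small parameter $\varepsilon'$. Put $\Theta=\Delta^2H(S_1,S_2,S_3)$ and fix $\alpha=\alpha_i$.

By Cayley–Hamilton, $B(\gamma)$ is the polynomial $(\chi(\gamma)-\chi(t))/(\gamma-t)$ evaluated at $t=L$. Also $LB(\alpha)\equiv\alpha B(\alpha)$ modulo $\chi(\alpha)$. Hence, modulo $\chi(\alpha)$,
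$$\Delta f(L)=\pm g(L)\prod_jB(\alpha_j)^{k_j}\equiv\kappa B(\alpha),\qquad 
\kappa=\pm g(\alpha)\chi'(\alpha)^{k_i-1}\prod_{j\ne i}\Big(\frac{\chi(\alpha_j)}{\alpha_j-\alpha}\Big)^{k_j}.$$

Write $Q(z)=z^TB(\alpha)z$. We have $H(x_1^2,x_2^2,x_3^2)=\prod_{\pm,\pm}(x_1\pm x_2\pm x_3)$. Moreover, the integer polynomial relations among the products $x_ix_j$ are generated by the $2\times2$ minors of the symmetric matrix they form. So (1) gives
$$\Theta^2\equiv\kappa^4\prod_{\pm,\pm}Q(z_1\pm z_2\pm z_3)\pmod{\chi(\alpha)}.$$

If the pairs do not form a triangle, all four vectors $z_1\pm z_2\pm z_3$ are nonzero. The function $\mu(\chi(\alpha),\cdot)$ is subadditive over products of integral elements. Theorem 3(ii) therefore yields $\mu(\chi(\alpha),\Theta)=O(\varepsilon'n\log n)$ at each pole. By Theorem 3(i),
$$\operatorname{den}(\Theta/\Delta^2)=2\mu(\Delta)-\mu(\Delta^2,\Theta)\ge2kn\log n-O(\varepsilon'n\log n)-O(n).$$
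Taking $\varepsilon'$ small proves (ii). ∎

## 4 Proof of Theorem 3

**Notations:** We write $A$ for the adjacency matrix, $\mathbf e(x)=\exp(2\pi ix)$, and $\|x\|$ for the distance from $x\in\mathbb R/\mathbb Z$ to $0$. The letter $c$ denotes positive constants, and $n$ is large. By the prime ideal theorem, for large $x$ the field $K$ has a prime with residue field $\mathbb F_m$, where $m\in(x,2x]$ is a rational prime. We call it an *auxiliary prime*.

**Lemma 1 (Comparison with Uniform Weights)** *Let $N$ be an abelian group of exponent $m$ with $2\le|N|\le\exp(n^{1/20})$. Let $L^\natural$ be the Laplacian with independent uniform edge weights in $\mathbb Z/m$. Then*
$$\sum_{a\in N^n}\max_{b\in N^n}\big|\mathbb P(La=b)-\mathbb P(L^\natural a=b)\big|\le e^{-cn}.$$

**Proof:** On $X=N\times\operatorname{Hom}(N,\mathbb R/\mathbb Z)$ define $q(a,w)=w(a)$. The bilinear form $\langle x,y\rangle=q(x+y)-q(x)-q(y)$ is nondegenerate. With $\xi_i=(a_i,w_i)$, Fourier inversion gives
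$$\mathbb P(La=b)=|N|^{-n}\sum_w\mathbf e\Big(-\sum_iw_i(b_i)\Big)\prod_{i<j}\frac{1+\mathbf e(q(\xi_i-\xi_j))}2.\tag{2}$$
Call $\xi\in X^n$ *flat* if all $q(\xi_i-\xi_j)$ vanish. For $L^\natural$, the product in (2) is replaced by the indicator of flatness. It suffices to show that the weights $\prod_{i<j}|\cos\pi q(\xi_i-\xi_j)|$ of the non-flat $\xi$ sum to at most $|N|^ne^{-cn}$.

Put $\ell=\log|N|$. Since $|\cos\pi x|\le e^{-2\|x\|^2}$, the configurations with $\sum_{i<j}\|q(\xi_i-\xi_j)\|^2\ge n\ell$ have total weight at most $1$. Fix any other configuration. Let $\eta,\eta'$ be independent copies of $\xi_i-\xi_j$, with $(i,j)$ uniform in $[n]^2$. Expanding $\langle\eta,\eta'\rangle$ into four values of $q$ gives
$$\mathbb E\|\langle\eta,\eta'\rangle\|^2\le32\ell/n.$$

Put $\rho=n^{-1/10}$. By Hoeffding's inequality, there is a sample of $\lceil\sqrt n\rceil$ differences on which the mean of $\|\langle x,\eta\rangle\|^2$ is within $\rho^2$ of its expectation, for all $x\in X$. Denote this sample mean by $D(x)^2$. Then $D$ is symmetric and subadditive. Let $X_j=\{x:D(x)\le2\cdot5^j\rho\}$ for $0\le j\le4$. For nonempty $E\subseteq X_4$, let
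$$E^\circ=\{y:\mathbb E_{x\in E}\cos2\pi\langle x,y\rangle\ge1/2\}.$$
Markov's inequality gives $\mathbb P(\eta\notin X_0)=O(\rho^2)$ and $\mathbb P(\eta\notin E^\circ)=O(\rho^2)$. Parseval's identity gives $|E^\circ|\le4|N|^2/|E|$.

We now choose a set $C$ depending only on the sample. If $|X_0|\le|N|/2$, take $C=X_0$. If $|X_4|\ge8|N|$, take $C=X_4^\circ$. Otherwise $|X_{j+1}|<2|X_j|$ for some $j<4$. Let $r$ be the radius of $X_j$. When $D(x)\le4r$, the sets $x+X_j$ and $X_j$ both lie in $X_{j+1}$, so they meet and $D(x)\le2r$. Hence $E=\{D\le2r\}$ is a subgroup, with $E^\circ=E^\perp$. In this case take $C=E\cap E^\perp$, so that $C\subseteq C^\perp$.

In every case, either $|C|\le|N|/\sqrt2$, or $C=C^\perp$ is a subgroup of order $|N|$. Also $\mathbb P(\eta\notin C)=O(\rho^2)$, so a translate $\xi_0+C$ contains all but $O(n^{4/5})$ of the $\xi_i$. There are $e^{o(n)}$ choices for the sample, the translate, and the positions and values of the exceptions.

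*Case I: $|C|\le|N|/\sqrt2$.* There are at most $e^{o(n)}2^{-n/2}|N|^n$ such configurations.

*Case II: $C=C^\perp$.* Now $q$ is additive on $C$. So each map $x\mapsto q(\xi_i-\xi_0-x)$ on $C$ is a constant plus a homomorphism. If $\xi$ is non-flat, one of these maps is nonconstant. Indeed, if $q|_C\ne0$, take $\xi_i\in\xi_0+C$. If $q|_C=0$, some $\xi_i-\xi_0$ lies outside $C=C^\perp$, and we take that $i$.

A nonconstant map of this kind has $\|\cdot\|\ge1/8$ on at least half of $C$. Fix $i$ and $\xi_i$, keep only the cosine factors involving $i$, and sum over the other entries in $\xi_0+C$. The total weight is at most $e^{o(n)}\big(\frac{1+\cos(\pi/8)}2\big)^n|N|^n$. ∎

For a prime $m\nmid2n$, the matrix $L^\natural$ is a uniform self-adjoint operator on $V_m=\mathbf 1^\perp\subset\mathbb F_m^n$. So if $U,U'$ have $j$ columns in $V_m$, and those of $U$ are independent, then
$$\mathbb P(L^\natural U=U')=m^{-j(n-1)+\binom j2}\,\mathbf 1[U^TU'\text{ is symmetric}].\tag{3}$$

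**Lemma 2 (Generic Resolvent Blocks)** *Fix $r$ and a nonzero integer polynomial $\Psi$ in the entries of two symmetric $r\times r$ matrices. With overwhelming probability, $\chi(\alpha)\chi(\beta)\neq0$ and the following holds. For every $Z$ with $r$ independent columns in $\Lambda$, each of $\ell^1$-norm at most $\log^3n$, the matrix $\Gamma(t)=Z^TR(t)Z$ satisfies $\Psi(\Gamma(\alpha),\Gamma(\beta))\ne0$ and $\Psi(\Gamma(\alpha),\Gamma'(\alpha))\ne0$.*

**Proof:** Reduce modulo an auxiliary prime with $m\asymp\exp(n^{1/30})$. By Lemma 1 and (3), the expected number of nonzero $v\in V_m$ with $Lv=\alpha v$ is at most $2$. So $\chi(\alpha)\equiv0$ has probability $O(1/m)$, and likewise for $\beta$.

Fix $Z$, whose columns stay independent modulo $m$. Let $\psi=t^2-\sigma t+\tau$ be $(t-\alpha)(t-\beta)$ or $(t-\alpha)^2$. Put $U=\psi(L)^{-1}Z$ and $U'=LU$. The relevant pair in the statement is an invertible linear transform of $(Z^TU,Z^TU')$. For given symmetric $\Gamma_0,\Gamma_1$, we count solutions with columns in $V_m$ of
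$$LU=U',\qquad LU'=Z+\sigma U'-\tau U,\qquad Z^TU=\Gamma_0,\qquad Z^TU'=\Gamma_1.$$
By Lemma 1 we may compute the expected count with $L^\natural$.

The last two equations define an affine space with $m^{2r(n-1)-2r^2}$ points. On it, the Gram matrix of $(U,U')$ is uniform up to a factor $1+o(1)$, because each nontrivial character gives a quadratic Gauss sum of rank at least $n-2r-2$. The symmetry in (3) requires $U^TU'$ to be symmetric and
$$U'^TU'=\Gamma_0+\sigma U^TU'-\tau U^TU.$$
These are $r^2$ independent linear conditions on the Gram matrix. Solutions with independent columns therefore contribute $O(m^{-3r^2+\binom{2r}2})=O(m^{-r(r+1)})$.

Suppose instead that $Ux+U'x'=0$ is a nontrivial relation. We may assume $x'\ne0$, since $Ux=0$ implies $U'x=0$. Applying $L$ puts $Zx'\neq0$ in the column span of $(U,U')$. If that span has dimension $j$, there are at most $m^{(j-1)(n-1)+O(1)}$ candidates, each of probability at most $m^{-j(n-1)+O(1)}$. Their contribution is negligible.

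Thus each pair $(\Gamma_0,\Gamma_1)$ has probability $O(m^{-r(r+1)})$. By the Schwartz–Zippel bound, $\Psi$ vanishes with probability $O(1/m)$. There are only $\exp(O(\log^4n))$ choices of $Z$. ∎

**Lemma 3 (Corank Bound)** *With overwhelming probability, every principal submatrix of $L-\alpha$ has corank less than $n^{2/3}$ modulo every prime at which $\alpha$ is integral.*

**Proof:** A symmetric matrix has an invertible principal submatrix of order equal to its rank. A failure therefore gives disjoint sets $I,J$, with $|J|=\lceil n^{2/3}\rceil$, such that $L_{II}-\alpha$ is invertible modulo $\mathfrak p$ and its Schur complement on $J$ vanishes. Then a pair $ij$ in $J$ is a non-edge exactly when $\mathfrak p$ divides
$$L_{iI}\operatorname{adj}(L_{II}-\alpha)L_{Ij}.$$
These numbers do not depend on the edges inside $J$, and have size $n^{O(n)}$. The nonzero ones have $n^{O(1)}$ prime divisors in total. So, given the other edges, only $n^{O(1)}$ graphs on $J$ are possible. The failure probability is at most $3^nn^{O(1)}2^{-\binom{|J|}2}$. ∎

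**Proof of Theorem 3(i):** Since $\mu$ is unchanged by field extension, take $K=\mathbb Q(\alpha)$, with ring of integers $\mathcal O$. For a well connected graph, every conjugate of $\chi(\alpha)$ has modulus at least $(n/30)^{n-1}$. By the product formula, it suffices to bound the contribution of the primes $\mathfrak p$ over $p\le Y$. We may assume $\alpha$ is $\mathfrak p$-integral, as otherwise $v_{\mathfrak p}(\chi(\alpha))<0$. Then $v_{\mathfrak p}(\chi(\alpha))\log\mathrm N\mathfrak p=\log|\mathcal M_{\mathfrak p}|$, where $\mathcal M_{\mathfrak p}$ is the cokernel of $\alpha-L$ on $\Lambda\otimes\mathcal O_{\mathfrak p}$.

We claim that for $N=\mathcal O/\mathfrak p^j$ with $j\ge1$ and $|N|\le Y^{O(1)}$,
$$\mathbb P(\mathcal M_{\mathfrak p}\text{ surjects onto }N)=O\big(\gcd(n,|N|)/|N|\big).\tag{4}$$
A surjection and its unit multiples, evaluated on the vectors $e_i-e_1$, give at least $|N|/2$ vectors $a\in N^n$ with $a_1=0$, some coordinate a unit $u$, and $La=\alpha a+\gamma\mathbf 1$ for some $\gamma$. The additive group $N_0$ generated by the $a_i$ contains $\gamma$ and is stable under $\alpha$. It thus contains $\mathbb Z[\alpha]u$, which has bounded index in $N$. So there are $O(1)$ possibilities for $N_0$. Fix one and apply Lemma 1 to it.

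If $(a,w)$ is flat, its differences generate a subgroup on which $q$ vanishes. This subgroup has order at most $|N_0|$ and projects onto $N_0$. Hence the flat choices are exactly $w_i=w_1+S(a_i,\cdot)$, with $S$ an alternating form on $N_0$. Put $F(x)=w_1(\alpha x+\gamma)+S(x,\alpha x+\gamma)$. Up to an error $e^{-cn}$, the expected number of vectors $a$ is
$$|N_0|^{-1}\sum_{\gamma,w_1,S}\mathbf e(-F(0))\Big(\mathbb E_{x\in N_0}\mathbf e(-F(x))\Big)^{n-1}.$$
Here we extended the sum to the non-generating $a$, which form an exponentially small fraction.

For a nonconstant quadratic function $F$, squaring shows that the mean has modulus at most $2^{-1/2}$. So only constant $F$ matter, and for these $S(x,\alpha y)=S(\alpha x,y)$. On $\mathbb Z[\alpha]u$, such an $S$ is both symmetric and alternating, so $2S$ vanishes there. Thus a bounded positive integer annihilates $S$. As $N_0$ has at most $[K:\mathbb Q]$ generators, this leaves $O(1)$ choices of $S$.

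If $\alpha\ne0$, then $S$ and $\gamma$ determine $w_1\circ\alpha$, leaving $O(1)$ choices of $w_1$. If $\alpha=0$, only $\gamma$ with $n\gamma=0$ can occur. In both cases the expected count is $O(\gcd(n,|N|))$, which proves (4).

Taking $j=1$, the expected number of $\mathfrak p$ over $p\le Y$ with $\mathcal M_{\mathfrak p}\ne0$ is $O(\log n)$. So there are at most $\log^2n$ of them with probability $1-o(1)$. Next take $j$ minimal with $|N|\ge Y^3$ and sum (4) over these $O(Y)$ primes. With probability $1-o(1)$, every cyclic summand of every $\mathcal M_{\mathfrak p}$ has order below $Y^3$. By Lemma 3, each has fewer than $n^{2/3}$ summands. The small primes therefore contribute $O(n^{2/3}\log^8n)$. ∎

For part (ii), put $d=\lceil\log^2n\rceil$. The *signed span* of a family is its set of combinations with coefficients $0,\pm1$. A family is *dissociated* if its subset sums are distinct. Every family lies in the signed span of any maximal dissociated subfamily. A *near-eigenvector* is a nonconstant vector $v$ over a residue field with $(Lv)_i=\alpha v_i$ outside a set $T$ of at most $\log^3n$ vertices.

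**Lemma 4 (Spread of Near-Eigenvectors)** *Fix $\delta>0$. With overwhelming probability, no near-eigenvector modulo a large prime has at least $\delta n$ coordinates in the signed span of $d$ elements.*

**Proof:** Assume the conclusion of Lemma 3, and let $v$ be a counterexample modulo $\mathfrak p$. Choose $W$ disjoint from $T$, with $|W|=\lceil\delta n/2\rceil$, such that $v_W=\Pi\theta$ for a $\{0,\pm1\}$-matrix $\Pi$ with $d$ columns. Put $W'=[n]\setminus W$ and $d'=\lceil\log^4n\rceil$.

*Case I: $v_{W'}$ has $d'$ dissociated coordinates.* Take a union bound over $W$, $T$, $\Pi$, the degree sequence and the matrix $A_{[n],W}\Pi$. There are $\exp(O(n\log^3n))$ choices. Treat them as fixed coefficients, without conditioning on them, and condition on the graph inside $W'$.

The equations $(Lv)_i=\alpha v_i$, $i\notin T$, become a linear system in $(\theta,v_{W'})$. The equations indexed by $W'\setminus T$ are fixed. By Lemma 3, we need only consider primes at which their solution space has dimension at most $2n^{2/3}$. The equations indexed by $W$ contain the independent uniform rows $A_{i,W'}$.

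Choose a basis of the equations modulo $\mathfrak p$ that uses at most $2n^{2/3}$ indices from $W$, and a nonvanishing maximal minor of this basis. There are $2^{O(n)}$ choices. Expose the chosen rows. Cramer's rule gives a matrix $X$ over $K$, with entries of size $n^{O(n)}$, whose columns reduce to a basis of the solution space. Some $d'$ rows of $X$ indexed by $W'$ are dissociated modulo $\mathfrak p$, and hence over $K$.

All remaining equations vanish on $X$ modulo $\mathfrak p$. Either they all vanish over $K$, or one of them gives a nonzero value. In the second event, choosing and exposing that equation leaves $O(n\log n)$ possibilities for $\mathfrak p$. Over $K$, or modulo a fixed such $\mathfrak p$, each unexposed equation holds with probability at most $2^{-d'}$, independently. So this case has probability at most
$$\exp(O(n\log^3n))\,2^{-d'\delta n/3}\le e^{-n}.$$

*Case II: otherwise.* Now $v=\Pi'\theta'$ for a $\{0,\pm1\}$-matrix $\Pi'$ with $d+d'$ columns. The rows of $(L-\alpha)\Pi'$ outside $T$ form a matrix whose minors have size $\exp(O(\log^5n))$. Its rank is therefore the same over $K$ and modulo $\mathfrak p$. By Cramer's rule it has a kernel vector $\theta''$ over $K$, with entries of that size, such that $\Pi'\theta''$ is nonconstant.

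Reduce modulo an auxiliary prime with $Y<m\le2Y$. We obtain a near-eigenvector over $\mathbb F_m$ with all coordinates in the signed span of $d+d'$ elements. There are $e^{o(n)}$ choices for those elements, for $T$, and for the values of $Lv$ on $T$. By Lemma 1 and (3), the probability is at most
$$e^{o(n)}\big(3^{(d+d')n}m^{-(n-1)}+e^{-cn}\big),$$
which is exponentially small. ∎

**Switching:** Fix vertices $a,b$ and put $y_0=e_a-e_b$. A vertex $i\notin\{a,b\}$ is *switchable* if it is adjacent to exactly one of $a,b$. Switching $i$ moves that edge to the other vertex, and changes the Laplacian by
$$L\mapsto L+y_0u^T+uy_0^T,\qquad u=\pm\big(\tfrac12(e_a+e_b)-e_i\big).\tag{5}$$
When several vertices are switched, their vectors $u$ add. Switching preserves the uniform distribution, the set of switchable vertices, and the bilinear form of $L$ on $y_0^\perp$. The *compression* of an operator to a subspace is its restriction followed by orthogonal projection.

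**Lemma 5 (Corank One)** *With overwhelming probability, the compression $M$ of $\alpha-L$ to $V\cap y_0^\perp$ has corank at most one modulo every large prime.*

**Proof:** For $y=e_{a'}-e_{b'}$ with support disjoint from $\{a,b\}$, let $M_y$ be the further compression to $y^\perp$. Jacobi's identity gives $4\chi(\alpha)\det M_y=\det(Z^TB(\alpha)Z)$ for $Z=(y_0,y)$. By Lemma 2, we may assume that $\det M_y$ is nonzero and has $O(n\log n)$ large prime divisors. For each of them, fix a nonzero $v\in\ker M_y$ depending only on $M_y$, and write
$$(\alpha-L)v=\gamma_0y_0+\gamma y.$$

Switching a vertex $i$ between $a'$ and $b'$ preserves $M_y$ and changes $\gamma$ by $\pm(v_{a'}-v_i)$. With overwhelming probability there are at least $n/3$ such vertices, and Lemma 4 supplies $d$ dissociated values among these differences. These properties depend only on the switching class. Within such a class, $\mathbb P(\gamma=0)\le2^{-d}$. So, with overwhelming probability, $\gamma\ne0$ for all $y$ and all listed primes.

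Suppose now that $\dim\ker M\ge2$ modulo a large $\mathfrak p$, and take $0\ne w\in\ker M$. By Lemma 4 we can choose $y$ with $w^Ty\neq0$. The nonzero space $\ker M\cap y^\perp$ lies in $\ker M_y$, so $\mathfrak p$ is listed. But then
$$\gamma\,w^Ty=w^T(\alpha-L)v=v^T(\alpha-L)w=0,$$
a contradiction. ∎

A *sparse sample* of a set is obtained by drawing $8d$ elements uniformly with replacement, and then keeping each distinct drawn element with probability $1/2$.

**Lemma 6 (Switching Avoids a Given Prime)** *Suppose $G$ satisfies the conclusions of Lemmas 4 and 5. Let $U',U''$ be disjoint sets of at least $2\delta n$ switchable vertices each. Form $G^*$ by switching a fixed set outside $U'\cup U''$ and independent sparse samples of $U'$ and $U''$. Then any given large prime divides $\chi_{G^*}(\alpha)$ with probability at most $e^{-cd}$.*

**Proof:** Let $u',u''$ be the vectors in (5) for the two samples. Consider a near-eigenvector $v$ with $v_a=v_b$. Until $d$ dissociated values $v_a-v_i$ have been drawn, Lemma 4 shows that each draw extends the dissociated family with probability at least $1/2$. Hence $v^Tu'$ takes any given value with probability at most
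$$2^{-d}+\mathbb P\big(\mathrm{Bin}(8d,\tfrac12)<d\big)\le2^{1-d}.$$
The same bound holds for $v^Tu''$. Counting distinct draws, it also holds for the vector $u'$ itself.

Let $x$ be the projection of $Ly_0$ onto $V\cap y_0^\perp$. Then
$$\chi(\alpha)=\big(\alpha-\tfrac12y_0^TLy_0\big)\det M-\tfrac12x^T\operatorname{adj}(M)\,x .$$
In this formula, (5) only replaces $x$ by $x+2u$. Take independent copies $\tilde u',\tilde u''$, and put $y'=u'-\tilde u'$ and $y''=u''-\tilde u''$. By two applications of Cauchy–Schwarz, the fourth power of the probability in question is at most the probability that all four combinations give zero modulo $\mathfrak p$. Their alternating sum then gives $y''^T\operatorname{adj}(M)y'\equiv0$.

If $M$ is invertible modulo $\mathfrak p$ and $y'\ne0$, then $v=\operatorname{adj}(M)y'$ is a near-eigenvector with $v_a=v_b$, because $(\alpha-L)v\in\operatorname{span}(y_0,y')$. If $M$ has corank one, then $\operatorname{adj}(M)$ is a nonzero multiple of $vv^T$ for such a near-eigenvector $v$. In both cases the congruence has probability $O(2^{-d})$. ∎

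**Proof of Theorem 3(ii):** There are $O(n^6)$ choices of $z$, so it suffices to treat one, uniformly in the choice. Pick $a,b$ outside its support. By (1),
$$\mu\big(\chi(\alpha),z^TB(\alpha)z\big)\le2\mu\big(\chi(\alpha),z^TB(\alpha)y_0\big).$$
We may therefore take $\xi$ to be $\chi(\beta)$, $\chi'(\alpha)$ or $z^TB(\alpha)y_0$.

Let $\mathcal E$ be the event that $\chi(\alpha)\ne0$, that $\mu(\chi(\alpha),\xi)>\varepsilon n\log n$, and that at least $n/3$ vertices outside the support of $z$ are switchable. The first and third conditions hold with overwhelming probability. Suppose, for a contradiction, that $\mathbb P(\mathcal E)\ge n^{-C}$ for a fixed $C$ and infinitely many $n$.

*A cube of graphs.* Fix a large integer $s$ and put $\delta=1/(14s)$. When the third condition holds, divide those switchable vertices, in increasing order, into $2s$ nearly equal parts, and group the parts into $s$ pairs. For the $i$-th pair, let $u_i^0,u_i^1$ be independent copies of the vector $u'+u''$ of Lemma 6. For $w\in\{0,1\}^s$, let $G_w$ be $G$ switched by $\sum_iu_i^{w_i}$. We attach the subscript $w$ to its invariants. Each $G_w$ has the law of $G$, so repeated Cauchy–Schwarz gives
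$$\mathbb P(G_w\in\mathcal E\text{ for all }w)\ge\mathbb P(\mathcal E)^{2^s}\ge n^{-C2^s}.\tag{6}$$

Put $y_i=u_i^1-u_i^0$. With overwhelming probability all $y_i$ and all $\chi_w(\alpha)\chi_w(\beta)$ are nonzero, and
$$\mu(\chi_w(\gamma),\chi_{w'}(\gamma))=0\qquad(w\ne w',\ \gamma\in\{\alpha,\beta\}).\tag{7}$$
To see (7), choose $i$ with $w_i\ne w_i'$ and condition on everything except the samples defining $u_i^{w_i'}$. This fixes the $O(n\log n)$ large primes dividing $\chi_w(\gamma)$. Apply Lemma 6, at $\gamma$, to each of them.

*The invariants on the cube.* For $u=\sum_iw_iy_i$, we have $L_w=L_0+y_0u^T+uy_0^T$. With $R=R_0(t)$, the rank-two update formulas read
$$\frac{\chi_w(t)}{\chi_0(t)}=(1-y_0^TRu)^2-(y_0^TRy_0)(u^TRu),$$
$$\frac{z^TB_w(t)y_0}{\chi_0(t)}=(1-y_0^TRu)\,z^TRy_0+(y_0^TRy_0)\,z^TRu.$$
Let $\mathcal P_j$ be the affine space of multilinear polynomials in $w$ of degree at most two with constant term $j$. Put $P(w)=\chi_w(\alpha)/\chi_0(\alpha)\in\mathcal P_1$, and define $Q$ as follows.

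*Case I: $\xi=\chi(\beta)$.* Take $Q(w)=\chi_w(\beta)/\chi_0(\beta)\in\mathcal P_1$.

*Case II: $\xi=\chi'(\alpha)$.* Take $Q(w)=(\chi_w/\chi_0)'(\alpha)\in\mathcal P_0$.

*Case III: $\xi=z^TB(\alpha)y_0$.* Take $Q(w)=\xi_w/\chi_0(\alpha)$, which lies in the space of affine functions of $w$.

In each case $(P,Q)$ lies in an affine space $\mathcal A$ of dimension $\nu\le(s+1)^2$. Let $Z=(y_0,2y_1,\dots,2y_s,z)$ and $\Gamma=Z^TR_0Z$. The columns of $Z$ lie in $\Lambda$ and have $\ell^1$-norm $O(d)$. They are independent because their supports are disjoint outside $\{a,b\}$. The point $(P,Q)$ is a fixed polynomial function of $(\Gamma(\alpha),\Gamma(\beta))$ or of $(\Gamma(\alpha),\Gamma'(\alpha))$.

This polynomial map, on arbitrary pairs of symmetric matrices, is onto $\mathcal A$. Indeed, set $y_0^TRy_0=-1$ and $y_0^TRy_i=0$ for $i\ge1$, with zero derivatives. The two formulas become
$$1+\sum_{i,j}w_iw_j\,y_i^TRy_j\qquad\text{and}\qquad z^TRy_0-\sum_iw_i\,z^TRy_i,$$
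and the remaining entries are free.

*An auxiliary polynomial.* For $w\ne0$, the equations $P(w)=Q(w)=0$ define an affine subspace of codimension two in $\mathcal A$. For $D=\lceil\nu2^{s/2}\rceil$,
$$\binom{D+\nu}{\nu}>2^s\binom{D+\nu-2}{\nu-2}.$$
So there is a nonzero integer polynomial $\Phi$ on $\mathcal A$, of degree at most $D$, that vanishes on all these subspaces. It depends only on $s$ and the case. For each $w\ne0$, the functions $P(w),Q(w)$ extend to an integral affine coordinate system on $\mathcal A$. Hence $\Phi$ lies in the ideal they generate over $\mathbb Z$.

By surjectivity, $\Phi$ pulls back to a nonzero polynomial in the two symmetric matrices. Lemma 2, applied to $G_0$, gives $\Phi(P,Q)\ne0$ with overwhelming probability. By (6), some cube has all these properties and lies entirely in $\mathcal E$. Fix it.

*The contradiction.* Put $E=\chi_0(\alpha)^2\chi_0(\beta)$. The number $E$ and the coefficients of $EP$ and $EQ$ have size $n^{O(n)}$. Hence
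$$\mu\big(E^D\Phi(P,Q)\big)\le C_1Dn\log n$$
for large $n$, with $C_1$ independent of $s$.

Let $w\ne0$, and let a large prime $\mathfrak p$ divide both $\chi_w(\alpha)$ and $\xi_w$ to order at least $j\ge1$. By (7), $\mathfrak p$ does not divide $\chi_0(\alpha)$, and in Case I it does not divide $\chi_0(\beta)$ either. So the coefficients of $P,Q$ are $\mathfrak p$-integral, and $\mathfrak p^j$ divides $P(w)$ and $Q(w)$. It therefore divides $E^D\Phi(P,Q)$. By (7) again, different $w$ contribute different primes. Summing over $w\ne0$ gives
$$(2^s-1)\,\varepsilon\le C_1\big\lceil(s+1)^22^{s/2}\big\rceil,$$
which is false for large $s$. ∎

## 5 Proof of Theorem 4

For $z=e_x-e_y$, the value $S_f(x,y)$ is a function of the integers $m_1=z^TLz$ and $m_2=\|Lz\|^2$. With $d_x$ denoting the degree of $x$,
$$m_1=d_x+d_y+2A_{xy},\qquad 0\le2m_2-m_1^2\le(d_x-d_y)^2+2n.$$
With probability $1-o(1)$, all degrees are within $\sqrt n\log n$ of $n/2$. For such graphs, $(m_1,m_2)$ lies in a fixed set of size $O(n^{3/2}\log^3n)$. They therefore produce only $2^{o(n^2)}$ different multisets. A multiset that determines its graph accounts for at most $n!$ labeled graphs, and $n!\,2^{o(n^2)}=o(2^{\binom n2})$. ∎

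**Note:** Among rational filters, Theorems 1 and 4 leave open only the polynomials of degree at least three. The triangle test uses exact values, so we make no claim about rounded distances or histograms.
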